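# A Lipschitz Bound Below the Fourier Symbol for Every Convolutional Layer using Lifted Toeplitz Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study upper bounds on the Lipschitz constant of a zero-padded convolutional layer acting on $n\times n$ images. The bound of Araujo et al. (2021) can overestimate this constant by a factor that grows with the number of channels. Its size-independent refinements are at best equal to the maximal norm of the Fourier symbol. That value is exact for an infinite image and leaves an error of order $n^{-2}$ for a finite one. We introduce a bound that takes the boundary into account and needs no assumption on the kernel. Up to a factor $1+\delta$, it lies between the exact constants for the sizes $n$ and $(1+\varepsilon)n$. It is computable in time polynomial in the kernel length, $\log n$, $\log(1/\delta)$ and $1/\varepsilon$. For every fixed kernel, this gives an error $o(n^{-2})$ at polylogarithmic cost. We also prove that a relative error $n^{-2-\gamma}$ for all kernels is NP-hard to achieve, for every $\gamma>0$.

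## 1 Introduction

Certificates of robustness for neural networks usually multiply upper bounds on the Lipschitz constants of the layers. For a convolutional layer, this constant is the largest singular value of a matrix whose dimension grows with the image. One would like to bound it from the kernel, without forming that matrix.

Araujo et al. (2021, Theorem 5) did so with Toeplitz theory, and called their bound LipBound. It was superseded by the *symbol bound*, the maximal spectral norm of the matrix-valued generating function. The symbol bound is the exact constant for an infinite image. No bound that ignores the input size can therefore improve on it.

In this paper we use the input size without paying for it. We restrict the layer to plane waves multiplied by a few slowly varying envelopes that vanish on the boundary. The result is again a convolution kernel, which we call the *lifted kernel*. Such a restriction normally gives a lower bound. We prove that on a slightly larger image it gives an *upper* bound, up to a factor that tends to one exponentially fast in the number of envelopes. Our contributions are the following.

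1. We obtain an upper bound, LiftBound, that never exceeds the symbol bound. For every kernel, it is at most $1+\eta/n^2$ times the exact constant for the size $(1+\varepsilon)n$. The size of the lifted kernel is bounded independently of $n$ (Theorem 2).
2. We show that the error of the symbol bound is $\Lambda n^{-2}+o(n^{-2})$ for every kernel, and that our bound removes the term $\Lambda n^{-2}$ at polylogarithmic cost (Theorems 3 and 4).
3. We show that the number of envelopes is optimal up to a logarithm, and that making both tolerances polynomially smaller is NP-hard (Theorems 5 and 6).

## 2 Related Work

Sedghi et al. (2019) computed the singular values of circular convolutions. For zero padding, the symbol bound comes from block Toeplitz theory (Tilli 1998) and was brought to convolutional layers by Yi (2020). Other size-independent bounds use unfoldings of the kernel (Singla and Feizi 2021), its tensor norm (Grishina et al. 2024), or Gram iterates of the kernel (Delattre et al. 2024). Since they hold for all $n$, they are at least the symbol bound. Circulant embeddings (Runkel et al. 2021) and iterations on the full matrix do depend on $n$, but their cost grows polynomially with $n$.

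The rate $O(n^{-2})$ for norms of finite Toeplitz matrices is classical (Böttcher and Grudsky 2000; Tu et al. 2017). Asymptotics of extreme eigenvalues go back to Kac, Murdock and Szegő (1953) and Parter (1961); see Serra (1999) for the block case. These asymptotics require hypotheses on the extrema of the symbol. We allow curves of maxima, multiple singular values and flat bands.

Several of our tools are borrowed. Modulated envelopes are standard in solid-state physics (Luttinger and Kohn 1955). Our averaging argument is a frequency-domain form of IMS localization (Simon 1983), written as a completely positive map (Arveson 1972). Chandler-Wilde, Chonchaiya and Lindner (2024) use windows in space to enclose the spectra of band operators. Our window is that of Dolph (1946). The example in Theorem 5 is a clock construction (Kitaev, Shen and Vyalyi 2002). Hardness with a lattice size written in binary was studied for many-body systems by Gottesman and Irani (2009).

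## 3 A Primer on Convolutions and their Symbols

A kernel $K$ of half-width $d$ is a family of matrices $K_h\in\mathbb R^{c_{out}\times c_{in}}$ with $h\in\{-d,\dots,d\}^2$, extended by zero. The layer with stride one and zero padding has the matrix and the symbol
$$M_n=(K_{x-y})_{x,y\in\{1,\dots,n\}^2},\qquad F(\omega)=\sum_hK_he^{i\langle h,\omega\rangle}.$$
We write $\|\cdot\|$ for the spectral norm, and put
$$\sigma(n)=\|M_n\|,\qquad \sigma(\infty)=\max_\omega\|F(\omega)\|.$$

**Theorem 1 (Known bounds; Araujo et al. 2021, Yi 2020).** *The sequence $\sigma(n)$ is nondecreasing, it converges to $\sigma(\infty)$, and*
$$\sigma(n)\le\sigma(\infty)\le\mathrm{LipBound}=\Big(\sum_i\max_\omega\sum_j|F_{ij}(\omega)|^2\Big)^{1/2}.$$

Indeed, the $M_n$ are nested compressions of the convolution on $\ell^2(\mathbb Z^2)$, whose norm is $\sigma(\infty)$. The last inequality compares the spectral and Frobenius norms.

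**Reduction to $3\times3$ kernels.** Grouping pixels in $d\times d$ squares gives the kernel
$$K^\sharp_g=(K_{dg+a-b})_{a,b\in\{1,\dots,d\}^2},$$
which has half-width one. Up to permutations, $M_n(K^\sharp)=M_{dn}(K)$. We therefore take $d=1$ unless stated otherwise. A general kernel is bounded by applying our result to $K^\sharp$ at size $\lceil n/d\rceil$.

For a square matrix $X$, put $X^{(0)}=I$, $X^{(1)}=X$ and $X^{(-1)}=X^*$. Define
$$K[X,Y]=\sum_{h\in\{-1,0,1\}^2}K_h\otimes X^{(h_1)}\otimes Y^{(h_2)}.$$
Let $J_n$ be the $n\times n$ matrix with ones on the subdiagonal and zeros elsewhere. Then $F(\omega)=K[e^{i\omega_1},e^{i\omega_2}]$ and, up to permutations, $M_n=K[J_n,J_n]$.

## 4 Bound on the Singular Values of Convolutional Layers

We first give a condition under which a small matrix can replace the shift $J_n$.

**Lemma 1 (Replacing the shift).** *Let $S\in\mathbb R^{m\times m}$ and $0<r\le1$. Suppose that unit vectors $u_1,\dots,u_n\in\mathbb R^m$ satisfy $u_{y+1}^\top Su_y\ge r$ for $1\le y<n$. Then every kernel satisfies*
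$$\sigma(n)\le r^{-2}\max_\omega\big\|K[e^{i\omega_1}S,e^{i\omega_2}S]\big\|.$$

The choice $S=1$ gives the symbol bound. We choose instead a compression of the shift. For $1\le m\le N$, let $\alpha=\pi/(N+1)$. Let $U\in\mathbb R^{N\times m}$ have the orthonormal columns
$$\varphi_j(x)=\sqrt{2/(N+1)}\,\sin(j\alpha x),\qquad 1\le j\le m.$$
The matrix $S=U^\top J_NU$ is explicit:
$$S_{jj}=\cos j\alpha,\qquad S_{jk}=\frac{2}{N+1}\,\frac{\sin j\alpha\,\sin k\alpha}{\cos j\alpha-\cos k\alpha}\quad(j+k\text{ odd}),\tag{1}$$
and its other entries vanish. The *lifted kernel* has the taps $K_h\otimes S^{(h_1)}\otimes S^{(h_2)}$. Its symbol bound is
$$R(N,m)=\max_\omega\big\|K[e^{i\omega_1}S,e^{i\omega_2}S]\big\|.$$

A diagonal unitary matrix conjugates $J_N$ into $e^{i\theta}J_N$. Hence each matrix in this maximum is a compression of a unitary conjugate of $M_N$. The ranges of $U$ increase with $m$, so
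$$R(N,1)\le R(N,m)\le R(N,N)=\sigma(N).\tag{2}$$
Our main result is an inequality in the opposite direction.

**Theorem 2 (Main Result: Bound by the lifted kernel).** *Let $K$ be any $3\times3$ kernel, with any numbers of channels, and let $n\ge2$.*

*(a) Let $\ell\ge0$ be an integer, $N=n+2\ell$ and $1\le m\le N$. If*
$$\rho:=\frac{8\pi^2m^5}{(N+1)^2\,\sinh^4\!\big(\frac{\pi m(\ell+1)}{2(N+1)}\big)}<1,\qquad\text{then}\qquad\sigma(n)\le\frac{R(N,m)}{(1-\rho)^2}.$$

*(b) Let $0<\varepsilon\le\frac12$ and $0<\eta\le1$. Let $m_0$ be the least positive integer with*
$$32\pi^2m_0^5\le\eta\sinh^4(\pi\varepsilon m_0/8),$$
*so that $m_0=O(\varepsilon^{-1}\log\frac1{\varepsilon\eta})$. Put $N=n+2\lfloor\varepsilon n/2\rfloor$, $m=\min(m_0,N)$ and*
$$\mathrm{LiftBound}(n)=\min\Big\{\sigma(\infty),\ \big(1+\tfrac{\eta}{n^2}\big)R(N,m)\Big\}.$$
*Then*
$$\boxed{\ \sigma(n)\ \le\ \mathrm{LiftBound}(n)\ \le\ \big(1+\tfrac\eta{n^2}\big)\,\sigma\big(\lfloor(1+\varepsilon)n\rfloor\big).\ }$$

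The number $m_0$ depends neither on the kernel nor on $n$. The new bound never exceeds those of Theorem 1. It is strictly smaller than both whenever $\sigma(N)<\sigma(\infty)$ and $\eta$ is small enough.

## 5 Computation and Performance Analysis of LiftBound

### 5.1 Tightness of the bound

We use the following elementary comparison of input sizes as a tool and as a yardstick. The constant $\cos\frac{\pi}{n+1}$ is the classical numerical radius of $J_n$ (Haagerup and de la Harpe 1992).

**Lemma 2 (Changing the input size).** *For $n\ge2$ and $1\le L<n$,*
$$\cos^2\!\tfrac{\pi}{n+1}\;\sigma(\infty)\le R(n,1)\le\sigma(n),\qquad \cos^2\!\tfrac{\pi}{2(n+1-L)}\;\sigma(n+L)\le\sigma(n).$$

For $F=4\cos\omega_1\cos\omega_2$ we have $\sigma(n)=4\cos^2\frac\pi{n+1}$. The worst relative error of the symbol bound is therefore $(\pi^2+o(1))n^{-2}$.

**Theorem 3 (Error of LiftBound).** *Let $K$ be any $3\times3$ kernel.*

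*(a) For every $n\ge2$,*
$$\mathrm{LiftBound}(n)\le\big(1+\tfrac\eta{n^2}\big)\sec^2\!\Big(\frac{\pi}{2(1-\varepsilon)n+2}\Big)\,\sigma(n).$$

*(b) For every $n_0\ge2$,*
$$\frac1{n_0}\sum_{n=n_0}^{2n_0-1}\big(\mathrm{LiftBound}(n)-\sigma(n)\big)\le(2\pi^2\varepsilon+\eta)\frac{\sigma(\infty)}{n_0^2}.$$

*(c) The limit $\Lambda=\lim_{n\to\infty}n^2(\sigma(\infty)-\sigma(n))$ exists and is finite. Moreover,*
$$\limsup_{n\to\infty}n^2\big(\mathrm{LiftBound}(n)-\sigma(n)\big)\le2\varepsilon\Lambda+\eta\,\sigma(\infty).$$
*If $\varepsilon$ and $\eta$ tend to zero with $n$, then $\mathrm{LiftBound}(n)=\sigma(n)+o(n^{-2})$.*

Parts (a) and (b) are uniform in the kernel, whereas (c) concerns each fixed kernel. The limit $\Lambda$ exists for every half-width: the reduction of Section 3 and monotonicity give $\Lambda(K)=d^2\Lambda(K^\sharp)$.

The table compares the bounds for $3\times3$ kernels with $c$ input and output channels. The entry $\sqrt c$ is attained by the identity kernel.

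| Bound | Worst ratio to $\sigma(n)$ | Error for a fixed kernel |
|---|---|---|
| LipBound | at least $\sqrt c$ | need not tend to $0$ |
| Symbol bound | $1+(\pi^2+o(1))n^{-2}$ | $\Lambda n^{-2}+o(n^{-2})$ |
| **LiftBound**, $\varepsilon,\eta\to0$ | at most $1+(\pi^2/4+o(1))n^{-2}$ | $o(n^{-2})$ |

### 5.2 Computing the bound

The algorithm forms $S$ from (1), forms the lifted kernel, and maximizes the norm of its symbol. Any certified method for the symbol bound can perform the last step. A decision procedure for the reals gives the following guarantee.

**Theorem 4 (Cost of the bound).** *A deterministic algorithm takes a rational kernel of any half-width, an integer $n$ in binary, and rationals $\varepsilon,\delta\in(0,\frac12]$. It returns a rational $B$ with*
$$\sigma(n)\le B\le(1+\delta)\,\sigma\big(\lfloor(1+\varepsilon)n\rfloor\big),$$
*in time polynomial in $1/\varepsilon$ and in the bit length of the input.*

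Take $\varepsilon=1/\lceil\log_2n\rceil$ and $\delta=n^{-3}$. By Theorem 3(c), every rational kernel then receives a certified bound with error $o(n^{-2})$, in time polylogarithmic in $n$.

## 6 Limits of the Approach

We first show that the lifted kernel cannot be made much smaller by choosing other envelopes. The matrices $e^{i\theta}S$ used above form a family of the following kind.

**Theorem 5 (Bound on the number of envelopes).** *Let $N\ge n\ge2$. Let $\mathcal S$ be a nonempty compact family of matrices $V^*J_NV$, where $V\in\mathbb C^{N\times m}$ and $V^*V=I$. Suppose that every $3\times3$ kernel satisfies*
$$\sigma(n)\le\Big(1+\frac1{144n^2}\Big)\max_{X,Y\in\mathcal S}\|K[X,Y]\|.$$
*Then $m\ge\dfrac{3n}{4(N-n+1)}$.*

So some enlargement of the image is necessary for $m=o(n)$, and the order $1/\varepsilon$ in Theorem 2 is optimal up to the logarithm. The next result applies to all algorithms.

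**Theorem 6 (Hardness beyond the exponent two).** *Fix $0<\gamma\le1$. Given $n$ in binary and a rational $9\times9$ kernel with six input and six output channels, it is NP-hard to compute a number $B$ with*
$$(1-n^{-2-\gamma})\,\sigma(n)\le B\le(1+n^{-2-\gamma})\,\sigma\big(\lfloor n+n^{1-\gamma}\rfloor\big).$$

In particular, unless P = NP, the dependence on $1/\varepsilon$ in Theorem 4 cannot be made polylogarithmic. The hard kernels depend on $n$, so this is consistent with Theorem 3(c).

## 7 Conclusion

We have bounded the Lipschitz constant of a convolutional layer by the symbol of a lifted kernel. The bound holds for every kernel, accounts for the boundary, and removes the $n^{-2}$ error term of the symbol bound.

These results are theoretical, and we report no experiments. The constants are not optimized: $m_0$ is a few dozen already for $\varepsilon=\frac12$ and $\eta=1$, so we claim no speed-up at common image sizes. We also leave open whether polynomial time allows a relative error $o(n^{-2})$ uniformly over all kernels and all input sizes.

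# Supplementary Material

## A Notations

We write $\tau$ for the shift on $\ell^2(\mathbb Z)$, so that $(\tau v)(x)=v(x-1)$. Vectors of $\mathbb C^N$ are extended by zero outside $\{1,\dots,N\}$. For such vectors, $w^*J_Nv=w^*\tau v$. The standard basis vectors are $e_y$, and $\mathbb E_\theta$ is the mean over $\theta\in[0,2\pi]$.

To check (1), write
$$\varphi_k(x-1)=\cos(k\alpha)\varphi_k(x)-\sin(k\alpha)\sqrt{2/(N+1)}\cos(k\alpha x).$$
The sum $\sum_{x=1}^N\sin(p\alpha x)$ equals $\cot(p\alpha/2)$ for odd $p$ and $0$ for even $p$. Thus $S_{jk}=\delta_{jk}\cos k\alpha$ when $j+k$ is even. When $j+k$ is odd,
$$S_{jk}=-\frac{\sin k\alpha}{N+1}\Big(\cot\frac{(j+k)\alpha}2+\cot\frac{(j-k)\alpha}2\Big),$$
which simplifies to (1).

## B Main Proofs

### B.1 Proof of Lemma 1 – Replacing the Shift

Fix a square matrix $Y$. After permuting tensor factors, $K[X,Y]$ becomes
$$A(X)=A_0\otimes I+A_1\otimes X+A_{-1}\otimes X^*,$$
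where the $A_j$ do not depend on $X$. Put $\mu=\max_\theta\|A(e^{i\theta}S)\|$.

Let $V_\theta$ be the $m\times n$ matrix whose $y$-th column is $e^{iy\theta}u_y$. Averaging entry by entry gives $\mathbb E_\theta V_\theta^*V_\theta=I$. It also shows that the only nonzero entries of $W=\mathbb E_\theta V_\theta^*(e^{i\theta}S)V_\theta$ are
$$W_{y+1,y}=u_{y+1}^\top Su_y\ge r.$$
We have
$$A(W)=\mathbb E_\theta\,(I\otimes V_\theta)^*A(e^{i\theta}S)(I\otimes V_\theta),$$
so the Cauchy–Schwarz inequality gives $\|A(W)\|\le\mu$.

The set of $n\times n$ matrices $X$ with $\|A(X)\|\le\mu$ is convex and invariant under unitary conjugation. Conjugating $W$ by diagonal sign matrices changes the signs of its subdiagonal entries arbitrarily. The convex hull of these conjugates contains $\pm rJ_n$. Hence $\|A(\pm rJ_n)\|\le\mu$.

For every $X$,
$$A(X)=\tfrac{1+1/r}{2}A(rX)+\tfrac{1-1/r}{2}A(-rX),\qquad\text{so}\qquad\|A(X)\|\le r^{-1}\max_\pm\|A(\pm rX)\|.\tag{3}$$
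Taking $X=J_n$ gives
$$\|K[J_n,Y]\|\le r^{-1}\max_\theta\|K[e^{i\theta}S,Y]\|.$$
The same argument works in the second variable. Applying it once in each variable proves the lemma. ∎

### B.2 Proof of Theorem 2 – Bound by the Lifted Kernel

**(a)** We construct vectors in the range of $U$ that are almost translates of one another.

*The window.* Put $\phi_0=(\ell+1)\alpha$. Since $n\ge2$, we have $\phi_0<\pi/2$. With $T_{2m}$ the Chebyshev polynomial, let
$$G(\phi)=T_{2m}\Big(\frac{\cos(\phi/2)}{\cos(\phi_0/2)}\Big).$$
As $T_{2m}$ is even, $G(\phi)=\sum_{j=0}^ma_j\cos j\phi$ for some real $a_j$. On $[-1,1]$ we have $|T_{2m}|\le1$ and $|T_{2m}'|\le4m^2$. Therefore
$$|G|\le1\quad\text{and}\quad|G'|\le2\sqrt2\,m^2\qquad\text{on }[\phi_0,2\pi-\phi_0].\tag{4}$$
Since $\sec t\ge\cosh t$ on $[0,\pi/2)$, we also have
$$G(0)-1\ge\cosh(m\phi_0)-1=2\sinh^2(m\phi_0/2).\tag{5}$$

*The vectors.* For $\ell+1\le y\le\ell+n$, define
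$$w_y(x)=G(\alpha(x-y))-G(\alpha(x+y))=2\sum_{j=1}^ma_j\sin(j\alpha y)\sin(j\alpha x),\qquad1\le x\le N.$$
Each $w_y$ lies in the range of $U$. The formula gives zero at $x=0$ and at $x=N+1$, so it also describes the zero extension at these two points.

We have $2\alpha y\in[\phi_0,2\pi-\phi_0]$, so (4) gives $w_y(y)\ge G(0)-1$. Any $w$ in the range of $U$ satisfies
$$|w(y)|^2\le\|w\|^2\sum_{j\le m}\varphi_j(y)^2\le\frac{2m}{N+1}\|w\|^2.$$
With (5), this yields
$$\|w_y\|^2\ge\frac{2(N+1)}{m}\sinh^4(m\phi_0/2).\tag{6}$$

*Consecutive vectors.* Let $\ell+1\le y<\ell+n$. The vector $w_{y+1}-\tau w_y$ is supported in $\{1,\dots,N+1\}$. For $0\le x\le N$,
$$w_{y+1}(x+1)-w_y(x)=G(\alpha(x+y))-G(\alpha(x+y+2)).$$
Here $x+y\ge\ell+1$ and $x+y+2\le2(N+1)-(\ell+1)$. Both arguments of $G$ thus lie in the interval of (4), and
$$\|w_{y+1}-\tau w_y\|^2\le32(N+1)\alpha^2m^4.\tag{7}$$

Nonzero real vectors $v,w$ satisfy
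$$1-\frac{v^\top w}{\|v\|\|w\|}\le\frac{\|v-w\|^2}{2\|v\|\|w\|}.$$
By (6) and (7), the $n$ unit vectors $u_y=U^\top w_y/\|w_y\|$ therefore satisfy
$$1-u_{y+1}^\top Su_y=1-\frac{w_{y+1}^\top\tau w_y}{\|w_{y+1}\|\|w_y\|}\le\frac{8\alpha^2m^5}{\sinh^4(m\phi_0/2)}=\rho.$$
Lemma 1 with $r=1-\rho$ proves (a).

**(b)** The upper inequality follows from (2) and $N\le(1+\varepsilon)n$. By Theorem 1, it remains to show that $\sigma(n)\le(1+\eta/n^2)R(N,m)$.

If $m=N$, this follows from $R(N,N)=\sigma(N)\ge\sigma(n)$. Otherwise $m=m_0$. With $\ell=\lfloor\varepsilon n/2\rfloor$ we have $\ell+1\ge\varepsilon n/2$, so
$$\frac{\ell+1}{N+1}\ge\frac{\ell+1}{n+2(\ell+1)}\ge\frac{\varepsilon}{2+2\varepsilon}\ge\frac\varepsilon4.$$
The definition of $m_0$ gives $\rho\le\eta/(4n^2)\le\frac1{16}$. Hence $(1-\rho)^{-2}\le1+4\rho\le1+\eta/n^2$, and (a) applies.

Finally, $\lceil C\varepsilon^{-1}\log\frac1{\varepsilon\eta}\rceil$ satisfies the inequality defining $m_0$ when the absolute constant $C$ is large enough. ∎

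### B.3 Proof of Lemma 2 – Changing the Input Size

For $N=n$ and $m=1$, the matrix $S$ is the scalar $r=\cos\frac\pi{n+1}$. Applying (3) in both variables to $K[e^{i\omega_1},e^{i\omega_2}]$ gives $\sigma(\infty)\le r^{-2}R(n,1)$. Also $R(n,1)\le\sigma(n)$ by (2).

For the second statement, let $1\le y\le n+L$. Let $\theta_y$ be $0$ for $y\le L$, be $\pi/2$ for $y\ge n+1$, and be affine in between. The unit vectors
$$u_y=\cos\theta_y\,e_y+\sin\theta_y\,e_{y-L}$$
are supported in $\{1,\dots,n\}$. They satisfy
$$u_{y+1}^\top J_nu_y=\cos(\theta_{y+1}-\theta_y)\ge\cos\frac{\pi}{2(n+1-L)}.$$
Apply Lemma 1 at input size $n+L$ with $S=J_n$. The maximum in that lemma is then $\sigma(n)$. ∎

### B.4 Proof of Theorem 3 – Error of LiftBound

**(a)** We have $\mathrm{LiftBound}(n)\le(1+\eta/n^2)\sigma(N)$ and $N-n\le\varepsilon n$. If $N>n$, apply Lemma 2 with $L=N-n$. If $N=n$, the claim is immediate.

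**(b)** Put $L=\lfloor2\varepsilon n_0\rfloor$. Each summand is at most $\sigma(n+L)-\sigma(n)+\eta\sigma(\infty)/n_0^2$. By telescoping and Lemma 2,
$$\sum_{n=n_0}^{2n_0-1}\big(\sigma(n+L)-\sigma(n)\big)\le L\big(\sigma(\infty)-\sigma(n_0)\big)\le2\varepsilon n_0\,\frac{\pi^2\sigma(\infty)}{n_0^2}.$$

**(c)** We first fix $m$ and let $N\to\infty$. By (1), $S=\tilde S(\alpha)+O(\alpha^3)$, where
$$\tilde S_{jj}=1-\frac{j^2\alpha^2}2,\qquad\tilde S_{jk}=\frac{4jk\,\alpha}{\pi(k^2-j^2)}\quad(j+k\text{ odd}),$$
and the other entries vanish. Hence $R(N,m)=\tilde R(\alpha)+O(\alpha^3)$, with
$$\tilde R(\alpha)=\max_{|z_1|=|z_2|=1}\big\|K[z_1\tilde S(\alpha),z_2\tilde S(\alpha)]\big\|.$$

We use two standard facts (van den Dries 1998, Chapters 2 and 3). A set defined by a first-order formula over the ordered field of reals is semialgebraic. A semialgebraic function on $(0,1)$ is monotone on some interval $(0,\alpha_0)$.

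The entries of $\tilde S$ are polynomials in $\alpha$. So $(\sigma(\infty)-\tilde R(\alpha))/\alpha^2$ is semialgebraic, and it is monotone near zero. It is bounded along $\alpha=\pi/(N+1)$, because (2) and Lemma 2 give
$$0\le\sigma(\infty)-R(N,m)\le\sigma(\infty)\sin^2\alpha.$$
The following finite limit therefore exists:
$$\Lambda_m=\lim_{N\to\infty}N^2\big(\sigma(\infty)-R(N,m)\big).$$

Let $\Lambda^+$ and $\Lambda^-$ be the upper and lower limits of $n^2(\sigma(\infty)-\sigma(n))$. Fix $\varepsilon$ and $\eta$, and take $m=m_0$. Since $R(n,m)\le\sigma(n)$, we have $\Lambda^+\le\Lambda_m$. For large $n$, Theorem 2 gives
$$\sigma(\infty)-\sigma(n)\ge\sigma(\infty)-R(N,m)-\eta\sigma(\infty)/n^2,\qquad N/n\to1+\varepsilon.$$
Consequently,
$$\Lambda^-\ge\frac{\Lambda_m}{(1+\varepsilon)^2}-\eta\sigma(\infty)\ge\frac{\Lambda^+}{(1+\varepsilon)^2}-\eta\sigma(\infty).$$
Letting $\varepsilon$ and $\eta$ tend to zero shows that $\Lambda$ exists.

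Finally,
$$\mathrm{LiftBound}(n)-\sigma(n)\le\sigma(N)-\sigma(n)+\eta\sigma(\infty)/n^2.$$
For fixed $\varepsilon$, the quantity $n^2(\sigma(N)-\sigma(n))$ tends to $\Lambda(1-(1+\varepsilon)^{-2})\le2\varepsilon\Lambda$. If $\varepsilon\to0$, it tends to zero. ∎

### B.5 Proof of Theorem 4 – Cost of the Bound

*Maximizing a symbol.* Let $H$ be the symbol of a rational $3\times3$ kernel, and let $t>0$ be rational. We have $\max_\omega\|H(\omega)\|<t$ if and only if all leading principal minors of $t^2I-H^*H$ are positive on the torus. These minors are rational polynomials in the four variables $\cos\omega_j$ and $\sin\omega_j$. Their degrees and bit lengths are polynomially bounded, and interpolation computes them in polynomial time.

For a fixed number of real variables, the feasibility of a system of polynomial equations and inequalities can be decided in time polynomial in their number, degrees and bit lengths (Renegar 1992). Bisection on $t$ therefore computes $\max_\omega\|H(\omega)\|$ to $b$ bits, in time polynomial in $b$ and the kernel length.

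*Small inputs.* We may assume $d\ge1$. If $n\le8d/\varepsilon$, then $M_n$ has polynomial size. We apply the routine above to the constant symbol $M_n$. Its norm is at least its largest entry in modulus, so polynomially many bits give relative accuracy $\delta$.

*Large inputs.* Otherwise, apply Theorem 2(b) to $K^\sharp$ at size $\lceil n/d\rceil$, with parameters $\varepsilon/4$ and $\eta=\delta/3$. The resulting $N$ satisfies
$$dN\le(1+\varepsilon/4)(n+d)\le(1+\varepsilon)n.$$
With $R=R(N,m)$ computed for $K^\sharp$, we obtain
$$\sigma(n)\le(1+\delta/3)R,\qquad R\le\sigma(\lfloor(1+\varepsilon)n\rfloor).$$

By (2) and Lemma 2, $R\ge\sigma(\infty)/4$. Also $\|K_h^\sharp\|\le\sigma(\infty)$ for each $h$, and $\|S\|\le1$. Replacing $S$ by a rational matrix within distance $\xi\le1$ thus changes $R$ by at most $27\xi\sigma(\infty)\le108\xi R$. Formula (1) provides such a matrix in time polynomial in $m$, $\log N$ and $\log(1/\xi)$.

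Since $m=O(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$, the rounded lifted kernel has polynomial length. We can therefore compute $R'\in[R,(1+\delta/3)R]$ in the stated time. The output $B=(1+\delta/3)R'$ has the required properties. ∎

### B.6 Proof of Theorem 5 – Bound on the Number of Envelopes

Define an operator on $\ell^2(\mathbb Z)^n$ by
$$Q(\psi_1,\dots,\psi_n)=(\psi_{s+1}-\tau\psi_s)_{1\le s<n}.$$
Then $\|Q\|\le2$, and $I-Q^*Q/4$ is a positive semidefinite convolution with three taps and $n$ channels. Regard it as a $3\times3$ kernel that acts only in the first variable. The vector with $\psi_s=e_s$ is annihilated by $Q$, so $\sigma(n)=1$.

By hypothesis, the compression of $I-Q^*Q/4$ to some $(\operatorname{ran}V)^n$ has an eigenvalue at least $1-1/(144n^2)$. Hence there are $\psi_s\in\operatorname{ran}V$ with $\max_s\|\psi_s\|=1$ and
$$\sum_{s<n}\|\psi_{s+1}-\tau\psi_s\|^2\le\frac1{36n^2}\sum_s\|\psi_s\|^2\le\frac1{36n}.$$
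By Cauchy–Schwarz, the vectors $f_s=\tau^{-s}\psi_s$ are within distance $1/6$ of one another.

The vector $f_1$ is supported in $[0,N-1]$, and $f_n$ vanishes beyond $N-n$. The restriction $w$ of $f_1$ to $[0,N-n]$ therefore satisfies $\|w-f_1\|\le1/6$. It follows that $\|w-f_s\|\le1/3$ for all $s$, and that $\|w\|\ge2/3$.

So each $\tau^sw/\|w\|$ with $1\le s\le n$ is within distance $1/2$ of $\operatorname{ran}V$. At least $n/(N-n+1)$ of these unit vectors have disjoint supports. Each of those contributes at least $3/4$ to the trace of $VV^*$, which equals $m$. ∎

### B.7 Proof of Theorem 6 – Hardness Beyond the Exponent Two

The following problem is NP-complete (Manders and Adleman 1978): given positive integers $a,b,q$, decide whether some integer $x\in[1,q]$ satisfies $x^2\equiv a\pmod b$. After reducing $a$ modulo $b$, assume $0\le a<b$. Set
$$Z=\max(2,b,q),\qquad\beta=\frac1{6144Z^5},\qquad n=\beta^{-\lceil5/\gamma\rceil},\qquad\varepsilon=n^{-\gamma},\qquad N=\lfloor(1+\varepsilon)n\rfloor.$$
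The integer $n$ has polynomial bit length. Moreover $1/n\le\varepsilon\le\beta^5$, so $300Z^4\varepsilon\le\beta^3$.

For real $t\in[1,q]$, put
$$p_1(t)=t,\qquad p_2(t)=\frac{t^2-a}b+2,\qquad k_j(t)=\pi(2p_j(t)+1).$$
Then $1\le p_j\le2Z^2$ and $3\pi\le k_j\le16Z^2$, and each $p_j$ is $2Z$-Lipschitz.

In a positive instance, $p_1(t)$ and $p_2(t)$ are both integers for some $t$. In a negative instance,
$$\max_j\operatorname{dist}(p_j(t),\mathbb Z)\ge\frac1{4Z}\qquad\text{for every }t.\tag{8}$$
Indeed, suppose that $|t-x|<1/(4Z)$ for an integer $x$. Then $x\in[1,q]$, so $\operatorname{dist}(p_2(x),\mathbb Z)\ge1/b$. On the other hand, $|p_2(t)-p_2(x)|\le1/(2b)$.

**Step 1: a one-dimensional operator.** For $\kappa>0$ and $\zeta\in\mathbb C^2$, define on $\ell^2(\mathbb Z)^3$
$$A(\kappa,\zeta)(u,v_1,v_2)=\big(\beta(\tau-1)u,\ (\tau-\zeta_1)v_1-\beta\kappa u,\ (\tau-\zeta_2)v_2-\beta\kappa u\big).$$
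It satisfies
$$\|A(\kappa,\zeta)-A(\kappa',\zeta')\|\le|\kappa-\kappa'|+\max_j|\zeta_j-\zeta_j'|.\tag{9}$$

For $\nu\in\{n,N\}$, put $h_\nu=1/(\nu+1)$ and $\lambda_\nu=2\sin(\pi h_\nu/2)\in[2h_\nu,\pi h_\nu]$. Let $A_{\nu,t}$ be the operator with $\kappa=h_\nu$ and $\zeta_j=e^{ih_\nu k_j(t)}$. Let $s_\nu(t)$ be the minimum of $\|A_{\nu,t}\psi\|$ over unit vectors $\psi$ supported in $\{1,\dots,\nu\}$. We claim that
$$\begin{aligned}&\text{in a positive instance,}&&s_\nu(t)\le\beta\lambda_\nu&&\text{for some }t;\\&\text{in a negative instance,}&&s_\nu(t)\ge\beta\lambda_\nu+108\beta^3h_\nu&&\text{for every }t.\end{aligned}\tag{10}$$

Drop the index $\nu$ from $h$ and $\lambda$ for the rest of this step. On $\mathbb C^\nu$, the quadratic form $\|(\tau-1)u\|^2$ has the eigenvalues $2-2\cos(j\pi h)$. The lowest is $\lambda^2$, with unit eigenvector $\varphi(x)=\sqrt{2h}\sin(\pi hx)$. The next is at least $\lambda^2+12h^2$. By modulation, $\|(\tau-\zeta)v\|\ge\lambda\|v\|$ whenever $|\zeta|=1$.

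For $\zeta=e^{ihk}$, the image of $\mathbb C^\nu$ under $\tau-\zeta$ is the hyperplane $\{f:\sum_x\zeta^xf(x)=0\}$ of $\mathbb C^{\nu+1}$. The distance from $u$ to this image is $|\hat u(k)|$, where
$$\hat u(k)=\sqrt h\sum_xe^{ihkx}u(x),\qquad|\hat u(k)|\le\|u\|.$$
The recurrence $\varphi(x+1)+\varphi(x-1)=2\cos(\pi h)\varphi(x)$ gives, for $k=\pi(2p+1)$ with $p\ge1$ and $hk<\pi$,
$$|\hat\varphi(k)|=\frac{\sqrt2\,h\sin(\pi h)\,|\sin\pi p|}{\cos\pi h-\cos hk}\ge\frac{8\sqrt2\operatorname{dist}(p,\mathbb Z)}{k^2}\ge\frac{\operatorname{dist}(p,\mathbb Z)}{8p^2}.\tag{11}$$
For the first inequality, we bounded the denominator by $h^2k^2/2$.

In a positive instance, choose $t$ such that both $p_j(t)$ are integers. Then $\hat\varphi(k_j)=0$ for $j=1,2$. We can take $u=\varphi$ and choose the $v_j$ so that the last two components of $A_{\nu,t}\psi$ vanish. Since $\|\psi\|\ge1$, we get $s_\nu(t)\le\beta\lambda$.

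In a negative instance, (8) and (11) give an index $j$ with
$$|\hat\varphi(k_j)|\ge g:=\frac1{128Z^5}=48\beta.$$
Let $\psi=(u,v_1,v_2)$ be supported in $\{1,\dots,\nu\}$, and put $E=\|A_{\nu,t}\psi\|$. Write $u=c\varphi+u'$ with $u'\perp\varphi$. Then $g|c|\le|\hat u(k_j)|+\|u'\|$, so
$$g^2\|u\|^2\le2|\hat u(k_j)|^2+3\|u'\|^2.$$
It follows that
$$E^2\ge\beta^2\big(\lambda^2\|u\|^2+12h^2\|u'\|^2+h^2|\hat u(k_j)|^2\big)\ge\beta^2\mu^2\|u\|^2,\qquad\mu^2:=\lambda^2+\tfrac12h^2g^2.$$
Here $\mu\le4h\le2\lambda$ and $\mu-\lambda\ge hg^2/16=144\beta^2h$.

For $i=1,2$, we also have $\lambda\|v_i\|\le E+\beta h\|u\|\le\frac32E$. Therefore
$$\|\psi\|^2\le\Big(\frac1{\beta^2\mu^2}+\frac9{2\lambda^2}\Big)E^2\le\frac{1+18\beta^2}{\beta^2\mu^2}E^2.$$
Hence $s_\nu(t)\ge\beta\mu(1-9\beta^2)\ge\beta\lambda+108\beta^3h$. This proves (10).

**Step 2: the kernel.** From now on, $h=h_n$. Choose a rational $\tilde\pi$ with $O(\log n)$ bits and $|\tilde\pi-\pi|\le h$. We let the frequency in the second variable select $t$, by setting
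$$t(\omega)=\frac{q+1}2+\frac{q-1}2\cos\omega,\qquad\zeta_j(\omega)=1+ih\tilde\pi\big(2p_j(t(\omega))+1\big).$$
The $\zeta_j$ are trigonometric polynomials of degree at most two, with coefficients in $\mathbb Q(i)$. They satisfy
$$\big|\zeta_j(\omega)-e^{ihk_j(t(\omega))}\big|\le256Z^4h^2,\qquad|\zeta_j(\omega)-\zeta_j(\omega')|\le8Z^2h\,|e^{i\omega}-e^{i\omega'}|.\tag{12}$$

Let $Q$ be the convolution on $\ell^2(\mathbb Z^2)^3$ that acts as $A(h,\zeta(\omega))$ after a Fourier transform in the second variable. Then $\|Q\|\le4$. So $I-Q^*Q/16$ is a positive semidefinite convolution of half-width at most four, with three complex channels.

Separating real and imaginary parts gives a rational $9\times9$ kernel with six channels and the same values $\sigma(\nu)$. It is computable in polynomial time. We have
$$\sigma(\nu)=1-D_\nu^2/16,$$
where $D_\nu$ is the minimum of $\|Q\psi\|$ over unit vectors supported in $\{1,\dots,\nu\}^2$.

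*Positive instance.* Choose $\omega'$ such that $t(\omega')$ is as in (10). Let $\psi'$ be a unit minimizer for $s_n(t(\omega'))$. Put $f(y)=e^{-i\omega'y}\varphi(y)$, with the vector $\varphi$ of size $n$. Then $\|f\|=1$ and $\|(\tau-e^{i\omega'})f\|=\lambda_n\le\pi h$. Testing $Q$ on $\psi'\otimes f$ and using (9), (12) and Parseval's identity, we obtain
$$D_n\le\beta\lambda_n+256Z^4h^2+8\pi Z^2h^2\le\beta\lambda_n+\beta^3h.$$

*Negative instance.* We have $0\le h-h_N\le\varepsilon h$. By (9) and (12),
$$\|A(h,\zeta(\omega))-A_{N,t(\omega)}\|\le256Z^4h^2+(16Z^2+1)\varepsilon h\qquad\text{for every }\omega.$$
Also $h_N\ge h/2$ and $\lambda_N\ge\lambda_n-\pi\varepsilon h$. Applying (10) at each frequency and integrating gives
$$D_N\ge\beta\lambda_n+54\beta^3h-300Z^4\varepsilon h\ge\beta\lambda_n+53\beta^3h.$$

**Step 3: separation.** Put $\Theta=1-(\beta\lambda_n+27\beta^3h)^2/16$. Since $\lambda_n\ge2h$, a positive instance has $\sigma(n)\ge\Theta+6\beta^4h^2$. A negative instance has $\sigma(N)\le\Theta-6\beta^4h^2$.

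All the values $\sigma(\nu)$ are at most one, and $n^{-2-\gamma}\le\beta^5n^{-2}\le\beta^4h^2$. Any admissible $B$ is therefore at least $\Theta+5\beta^4h^2$ in a positive instance, and at most $\Theta-5\beta^4h^2$ in a negative one. Computing $\Theta$ to $O(\log n)$ bits and comparing it with $B$ decides the instance. ∎
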